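# LOCALIZATION OF THE NEWTON STEP FOR TOTALLY UNIMODULAR AND GENERALIZED NETWORK LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation that one interior point step can absorb is governed by the ∞-norm of a projection, and the usual estimate of this norm loses a factor $\sqrt n$. We consider $m\times n$ matrices that are totally unimodular or have at most two nonzeros in each column. We prove that, under every column scaling, the entrywise absolute value of the projection on the row space has spectral norm $O(\log m)$. This carries the localization theorem for electrical flows beyond graphs. For a primal and dual strictly feasible program with such a matrix, the wide neighborhood of the central path therefore contains points from which one Newton step absorbs every change of right-hand side and costs of componentwise relative size up to order $1/\log m$. These points come from a fixed point argument. At any given rational interior point, a linear rule with the same guarantee can be computed in polynomial time. The order $\log m$ is optimal for linear rules at a given point, and with three nonzeros per column the loss can be of order $\sqrt{m/\log m}$.

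**Key words.** interior point methods, re-optimization, total unimodularity, generalized networks, localization, oblivious routing

**AMS subject classifications.** 90C51, 90C31, 05B35

## 1. Introduction.

When the data of a linear program change, a stored interior point becomes infeasible. A single Newton step restores the equality constraints, but it is useful only if it keeps every variable positive. Whether it does so is a question about the ∞-norm of a direction that was computed by least squares.

Yıldırım and Wright [22] bounded the admissible perturbations through condition numbers. Gondzio and Grothey [6], using techniques related to those of Yıldırım and Todd [21], measured perturbations relative to the stored variables and separated the primal correction from the dual one. Their admissible size is inversely proportional to $\|Q\|_\infty$ for a certain oblique projection $Q$. Their bound on this norm is of order $\sqrt n$, and they suggest that a heuristic estimate might replace it in computations. We ask for which constraint matrices the factor $\sqrt n$ can provably be avoided.

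For incidence matrices of graphs, the same projection has been studied in the theory of electrical flows. Schild, Rao and Srivastava [16] showed that the entrywise absolute value of its symmetric form has spectral norm $O(\log^2 m)$, where $m$ is the number of nodes. Gurel-Gurevich, Nachmias and Sachdeva [8] obtained the optimal order $\log m$. This property is called *localization*. It yields oblivious routings made of several electrical flows [7], and even of a single one [23], the latter matching the optimal ratio of Räcke [15]. The proofs of localization use the random walk on the nodes, which a general constraint matrix does not have.

We prove localization, with the optimal order, for two larger classes. Let $\alpha(A)$ be the supremum of the spectral norm above over all column scalings of $A$. Our main result, Theorem 3.1, gives

$$\alpha(A)\le 48+160\ln m$$

for every totally unimodular matrix with $m$ rows. It also gives $\alpha(A)\le 7+4\ln m$ for every real matrix with at most two nonzeros per column, whatever their signs and magnitudes. Appending $t$ arbitrary linking rows and columns adds at most $\sqrt{2t}$.

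The consequences for re-optimization concern changes of $b$ and $c$ with $A$ fixed. For every barrier parameter, a strictly feasible program has a point in the wide neighborhood at which $\|Q\|_\infty\le2\alpha(A)+1$. For the two classes, the Newton step from this point is within a factor $O(\log m)$ of the componentwise shortest correction, for all perturbations at once. We also obtain an oblivious routing theorem and an approximate max-flow min-cut theorem for regular matroids.

Several ingredients are borrowed. The heat kernel and entropy argument is that of [8], and we make it work for arbitrary gains by a row scaling of the kind studied in [12]. The totally unimodular case uses Seymour's decomposition [17]; tree forms of it appear in [4, 1]. The main new step shows that eliminating the branches at a node of this tree leaves a weighted matrix of the same basic type, with *nonnegative* weights. The chain rule for entropy then adds the logarithms from different levels, so they do not multiply.

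We do not improve the iteration bound for solving a program from scratch, and we have no polynomial algorithm for finding the special points. The constants have not been optimized.

Section 2 fixes the notation. Section 3 proves the localization theorem and Section 4 applies it to re-optimization. Section 5 gives lower bounds, Section 6 treats multicommodity flows, and Section 7 lists what remains open.

## 2. Preliminaries.

We consider the pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{2.1}$$

where $A\in\mathbb R^{m\times n}$. Full row rank is assumed except in Sections 2.1 and 3. We write $X,S$ for the diagonal matrices of $x,s$, $\mathbf 1$ for the vector of ones and $\chi_i$ for a unit coordinate vector. Absolute values, squares of vectors and inequalities are entrywise. Asymptotic bounds assume $m\ge2$.

### 2.1. The Localization Constant.

Let $P(B)$ be the orthogonal projection on the row space of $B$. Define

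$$\alpha(A)=\sup_D\big\|\,|P(AD)|\,\big\|_2,\tag{2.2}$$

where $D$ ranges over positive diagonal matrices. Since $|P|$ is symmetric and nonnegative, its norm is the maximum of $u^T|P|u$ over unit vectors $u\ge0$.

**LEMMA 2.1.**

*(a) We have $\alpha(A)\le\sqrt{\operatorname{rank}A}$. The value $\alpha(A)$ is unchanged by nonzero column scalings and by adding zero columns or copies of columns.*

*(b) If the row space of $A'$ is the null space of $A$, then $|P(A'D)|\le I+|P(AD^{-1})|$.*

*(c) If $A$ arises from $A_0$ by appending $t$ rows and columns in total, then $\alpha(A)\le\alpha(A_0)+\sqrt{2t}$.*

*Proof.* (a) The Frobenius norm of $|P|$ is $\sqrt{\operatorname{rank}A}$. Signs of columns and zero columns do not affect the norm. Merging parallel columns gives $B=\hat BJ^T$, where $J$ has unit columns with disjoint supports. Then $|P(B)|=|J|\,|P(\hat B)|\,|J|^T$, and $|J|$ has orthonormal columns.

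(b) The two projections sum to $I$.

(c) Pad $A_0$ with zero columns and let $P_0,P$ be the two scaled projections. Let $\bar P$ project on the span of the rows of $AD$ and the new coordinate vectors. Both $\bar P-P_0$ and $\bar P-P$ are orthogonal projections of rank at most $t$. Their difference has Frobenius norm at most $\sqrt{2t}$. □

For a nonnegative vector $w$ put

$$\operatorname{Ent}(w)=\sum_jw_j\ln\frac{\mathbf 1^Tw}{w_j}.$$

This function is homogeneous of degree one and nondecreasing in each coordinate. If $w$ is split into groups $w^{(j)}$ with sums $\sigma_j$, the chain rule gives

$$\operatorname{Ent}(w)=\operatorname{Ent}(\sigma)+\sum_j\operatorname{Ent}(w^{(j)}).\tag{2.3}$$

### 2.2. The Perturbed Problem.

Let $(x,y,s)$ be strictly feasible, and let the data change to $b+\xi_b$ and $c+\xi_c$. We measure the changes by the shortest relative corrections that restore the equations:

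$$\rho_b=\min_{Ad=\xi_b}\|X^{-1}d\|_\infty,\qquad \rho_c=\min_{z}\|S^{-1}(\xi_c-A^Tz)\|_\infty.\tag{2.4}$$

These numbers are at most the ∞-norms of the relative residuals used in [6]. With $M=AXS^{-1}A^T$, the decoupled Newton step of [6] is

$$\Delta x=XS^{-1}A^TM^{-1}\xi_b,\qquad \Delta y=M^{-1}AXS^{-1}\xi_c,\qquad \Delta s=\xi_c-A^T\Delta y.\tag{2.5}$$

Put $V=(XS)^{1/2}$ and $P=P(AX^{1/2}S^{-1/2})$. The matrix of interest is

$$Q=I-S^{-1}A^TM^{-1}AX=V^{-1}(I-P)V.\tag{2.6}$$

For any $d$ and $z$ as in (2.4), we have $X^{-1}\Delta x=(I-Q)X^{-1}d$ and $S^{-1}\Delta s=QS^{-1}(\xi_c-A^Tz)$. Hence

$$\|X^{-1}\Delta x\|_\infty\le\|I-Q\|_\infty\,\rho_b,\qquad \|S^{-1}\Delta s\|_\infty\le\|Q\|_\infty\,\rho_c.\tag{2.7}$$

## 3. Bounding the Projection.

This section proves the following result.

**THEOREM 3.1.** *Let $A$ be a real matrix with $m$ rows.*

*(a) If every column has at most two nonzeros, then $\alpha(A)\le7+4\ln m$.*

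*(b) If $A$ is totally unimodular, then $\alpha(A)\le48+160\ln m$. More precisely, every positive diagonal $D$ and every unit vector $u\ge0$ satisfy*

$$u^T|P(AD)|\,u\le48+80\operatorname{Ent}(u^2).\tag{3.1}$$

By Lemma 2.1(b), part (a) also gives a logarithmic bound for systems with two variables per inequality. Indeed, the null space of $[G\ \ I]$ is the row space of $[I\ \ {-G^T}]$.

### 3.1. Two Nonzeros per Column.

**LEMMA 3.2.** *Let $B$ have $m$ rows and at most two nonzeros per column. For every $u\ge0$,*

$$u^T|P(B)|\,u\le\min\big\{(7+4\ln m)\|u\|_2^2,\ \ 10\|u\|_2^2+4\operatorname{Ent}(u^2)\big\}.$$

*Proof.* Suppose first that no column has two nonzeros of the same sign. We discard zero rows and columns and assume, by continuity, that $u>0$. Write column $e$ as

$$a_e=p_e\chi_i-q_e\chi_j,\qquad p_e,q_e\ge0.$$

The indices $i,j$ depend on $e$. For a column with one nonzero we take $i=j$ and $p_eq_e=0$. Put $\pi=\frac12\sum_eu_e^2(\chi_i+\chi_j)$. We claim that

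$$u^T|P(B)|\,u\le4\|u\|_2^2+4\operatorname{Ent}(\pi).\tag{3.2}$$

The projection is block diagonal over the components of the graph with edges $ij$. By (2.3) and homogeneity, we may assume that this graph is connected and $\|u\|_2=1$. Then $\pi$ is a positive probability vector. Let $\Pi=\operatorname{diag}(\pi)$.

*Scaling the rows.* The matrix $L=BB^T$ is positive semidefinite and irreducible, with nonpositive off-diagonal entries. If it is singular, the Perron–Frobenius theorem gives a positive null vector $\phi$, and we put $\lambda=0$. Otherwise let $\phi>0$ minimize $\frac12\phi^TL\phi-\sum_i\pi_i\ln\phi_i$, and put $\lambda=1$. In both cases $\phi_i(L\phi)_i=\lambda\pi_i$.

Multiplying row $i$ by $\phi_i$ changes neither $P(B)$ nor $\pi$. We may therefore assume

$$L\mathbf 1=\lambda\pi,\qquad\text{and hence}\qquad\sum_e(p_e-q_e)^2=\mathbf 1^TL\mathbf 1=\lambda.\tag{3.3}$$

The matrix $L_0=L-\lambda\Pi$ has zero row sums, so it is the graph Laplacian with edge weights $p_eq_e$.

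*The heat kernel.* For $t>0$ let $K_t=\exp(-t\Pi^{-1}L_0)\Pi^{-1}$. This matrix is symmetric with positive entries, and it satisfies $K_t\pi=\mathbf 1$ and $K_t\Pi K_t=K_{2t}$. Denote its columns by $h^k(t)$.

The singular value decomposition shows that $P(C)=\int_0^\infty C^T\exp(-tCC^T)\,C\,dt$ for every matrix $C$. Taking $C=\Pi^{-1/2}B$ and replacing $t$ by $2t$, we get

$$P(B)=2\int_0^\infty \exp(-2\lambda t)\sum_k\pi_k\,(B^Th^k)(B^Th^k)^T\,dt.\tag{3.4}$$

Fix $h=h^k(t)$. Since $\frac12\sum_eu_e^2(h_i+h_j)=\pi^Th=1$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_eu_e|a_e^Th|\Big)^2\le\sum_e\frac{2(a_e^Th)^2}{h_i+h_j}.$$

Let $l(e)=i$ if $p_e\ge q_e$, and $l(e)=j$ otherwise. Then

$$|a_e^Th|\le\min(p_e,q_e)\,|h_i-h_j|+|p_e-q_e|\,h_{l(e)}.$$

The logarithmic mean is at most the arithmetic mean, so

$$\frac{2(h_i-h_j)^2}{h_i+h_j}\le(h_i-h_j)(\ln h_i-\ln h_j).$$

Combining the last three inequalities yields

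$$\Big(\sum_eu_e|a_e^Th|\Big)^2\le2\,(\ln h)^TL_0h+4\sum_e(p_e-q_e)^2h_{l(e)}.\tag{3.5}$$

The quantity $(\ln h)^TL_0h$ is nonnegative and equals $-\frac{d}{dt}\sum_i\pi_ih_i\ln h_i$. This last sum starts at $\ln(1/\pi_k)$ and stays nonnegative by Jensen's inequality. Through (3.4), the first term of (3.5) thus contributes at most $4\operatorname{Ent}(\pi)$ to $u^T|P(B)|u$.

Since $\sum_k\pi_kh^k_l=1$, the $\pi$-average of the second term is $4\lambda$ by (3.3). It contributes $0$ if $\lambda=0$ and $4$ if $\lambda=1$. This proves (3.2).

*Arbitrary signs.* We use the standard double cover. Write $B=B_1-B_2$ as follows. If a column has two nonzeros of the same sign, put the first in $B_1$ and the negative of the second in $B_2$. Put every other column in $B_1$. Then (3.2) applies to

$$\tilde B=\begin{pmatrix}B_1&B_2\\B_2&B_1\end{pmatrix},\qquad\text{and}\qquad P(\tilde B)=\frac12\begin{pmatrix}P'+P&P'-P\\P'-P&P'+P\end{pmatrix},$$

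where $P=P(B)$ and $P'=P(B_1+B_2)$. For $\tilde u=(u,u)/\sqrt2$ we have $u^T|P|u\le\tilde u^T|P(\tilde B)|\tilde u$.

The corresponding vector $\pi$ has at most $2m$ entries. It is obtained by dividing each $u_e^2$ into four equal parts and merging parts. So $\operatorname{Ent}(\pi)$ is at most both $\|u\|_2^2\ln 2m$ and $\operatorname{Ent}(u^2)+\|u\|_2^2\ln4$. The lemma follows. □

Column scaling preserves the hypothesis, so Theorem 3.1(a) is proved.

### 3.2. Decomposing a Totally Unimodular Matrix.

A *triangle* consists of three pairwise independent vectors in a plane. We call a subfamily of a family of vectors a *joint* if it is empty, a single nonzero vector or a triangle. We use four classical facts; see [14].

- **(F1)** The column matroid of a totally unimodular matrix is regular, and regular matroids are binary. No minor of a binary matroid consists of four pairwise independent elements of rank two.
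- **(F2)** Two real representations of a binary matroid differ only by a linear isomorphism of their spans and nonzero scalings of the vectors.
- **(F3)** Every regular matroid is obtained by repeated sums from graphic matroids, cographic matroids and copies of a regular matroid $R_{10}$ of rank five [17]. To form a sum of two binary matroids that share a joint $Z$, represent them over $GF(2)$ in spaces meeting exactly in the span of $Z$, take the union and delete $Z$.
- **(F4)** A totally unimodular matrix with $m$ rows has at most $m(m+1)/2$ pairwise nonparallel nonzero columns [9].

A real family is *basic* if its matroid is graphic, cographic or of rank at most five. A basic family stays basic when members are deleted or multiples of members are added.

**LEMMA 3.3.** *If the columns of $B$ form a basic family, then every $u\ge0$ satisfies*

$$u^T|P(B)|\,u\le11\|u\|_2^2+4\operatorname{Ent}(u^2).$$

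*Proof.* In the graphic and cographic cases, (F2) shows that the row space of $B$ is the row space or the null space of a column-scaled incidence matrix. Apply Lemmas 3.2 and 2.1(b). In the remaining case apply Lemma 2.1(a). □

**LEMMA 3.4.** *Consider a family of vectors over any field whose matroid is binary. Let $Z$ be a joint with span $U$, and let $E$ be any subfamily. Then $U\cap\operatorname{span}E$ is spanned by the members of $Z$ that it contains.*

*Proof.* The claim can fail only if $Z$ is a triangle and the intersection is a line containing no member of $Z$. Let $z$ span this line. Choose a minimal $I\subseteq E$ whose span contains $z$, and choose $a\in I$. By minimality, the span of $I\setminus\{a\}$ meets $U$ only in zero. Modulo this span, $a$ is a nonzero multiple of $z$. So $Z\cup\{a\}$ becomes four pairwise independent vectors in a plane, contrary to (F1). □

The next lemma is a geometric version of the tree decomposition in [4]. If subspaces $W(\nu)$ are attached to the nodes of a tree, we write $W(\mathcal S)$ for their sum over a set $\mathcal S$ of nodes.

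**LEMMA 3.5.** *Every regular matroid is represented by a subfamily of a finite real family $\mathcal F$ whose matroid is binary, and for which there are a tree $\mathcal T$ and subspaces $W(\nu)$ with the following properties.*

*(T1) Every member of $\mathcal F$ lies in some $W(\nu)$. The members lying in any one $W(\nu)$ form a basic family.*

*(T2) If deleting an edge $\nu\nu'$ leaves subtrees $\mathcal S,\mathcal S'$, then $W(\mathcal S)\cap W(\mathcal S')$ lies in $W(\nu)\cap W(\nu')$ and is spanned by a joint of $\mathcal F$.*

*Proof.* We use induction on the number of sums in (F3). With no sums, one node suffices. Suppose that families $\mathcal F_1,\mathcal F_2$ and trees $\mathcal T_1,\mathcal T_2$ are given for two summands with common joint $Z$.

In each tree, some $W(\nu)$ contains $Z$. This is clear unless $Z=\{z_1,z_2,z_3\}$ is a triangle. In that case choose nodes containing $z_1$ and $z_2$ at minimum distance. Suppose they differ, and let $\nu\nu'$ be the first edge on the path, with $z_1\in W(\nu)$. One side of this edge contains $z_3$, and hence the whole plane. By (T2), either $z_2\in W(\nu)$ or $z_1\in W(\nu')$. Both alternatives contradict minimality.

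Rescale the vectors of $Z$ so that its two copies correspond under a linear isomorphism. Glue $W(\mathcal T_1)$ and $W(\mathcal T_2)$ so that they meet exactly in $U=\operatorname{span}Z$. Let $\mathcal F=\mathcal F_1\cup\mathcal F_2$, and join the two nodes containing $Z$ by an edge.

For subfamilies $E_i\subseteq\mathcal F_i$,

$$\operatorname{rank}(E_1\cup E_2)=\operatorname{rank}E_1+\operatorname{rank}E_2-\dim(U\cap\operatorname{span}E_1\cap\operatorname{span}E_2).$$

By Lemma 3.4, the last term is the rank of the set of members of $Z$ spanned by both $E_1$ and $E_2$. It depends only on the two matroids, so gluing over $GF(2)$ gives the same rank function. Thus the matroid of $\mathcal F$ is binary and contains the required sum.

A member of $\mathcal F_2$ that lies in $W(\mathcal T_1)$ belongs to $U$. By Lemma 3.4 it is zero or parallel to a member of $Z$. The same holds with the indices exchanged, so (T1) is preserved.

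Property (T2) holds at the new edge by construction. For an edge of $\mathcal T_1$, let $\mathcal S'$ be the side to which $\mathcal T_2$ is attached. Since $W(\mathcal T_1)\cap W(\mathcal T_2)=U\subseteq W(\mathcal S')$, we have

$$W(\mathcal S)\cap\big(W(\mathcal S')+W(\mathcal T_2)\big)=W(\mathcal S)\cap W(\mathcal S').$$

Edges of $\mathcal T_2$ are treated in the same way. □

### 3.3. Eliminating the Branches at a Node.

Fix a totally unimodular $A$ and a positive diagonal $D$, and put $P=P(AD)$. Rescaling vectors does not affect (T1) or (T2). By (F2), we may therefore regard the columns $a_e$ of $AD$ as members of a family $\mathcal F$ from Lemma 3.5. Assign each column to one node whose subspace contains it.

A node $\nu$ divides the columns into *groups*. Each column assigned to $\nu$ is a group by itself. The columns assigned to a component of $\mathcal T-\nu$ form one group.

**LEMMA 3.6.** *Fix a node $\nu$ and a vector $u\ge0$. Let $\sigma_g=\sum_{e\in g}u_e^2$ for each group $g$. Then*

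$$\sum_{e,f\text{ in different groups}}u_eu_f|P_{ef}|\le47\|u\|_2^2+12\operatorname{Ent}(\sigma).$$

*Proof.* Let $\mathcal T_1,\dots,\mathcal T_k$ be the components of $\mathcal T-\nu$. Let $E_j$ index the columns assigned to $\mathcal T_j$, and let $E_0$ index those assigned to $\nu$. By (T2), $W(\mathcal T_j)$ meets the sum of all the other subspaces in a subspace $U_j\subseteq W(\nu)$, which is spanned by a joint $Z_j$.

*Splitting the row space.* The row space of $AD$ consists of the vectors $(\psi(a_e))_e$, where $\psi$ is a linear functional on $W(\mathcal T)$. Such a functional is specified by a functional $\phi$ on $W(\nu)$ and, independently for each $j$, an extension of $\phi|_{U_j}$ to $W(\mathcal T_j)$.

Let $R_j\subseteq\mathbb R^{E_j}$ consist of the vectors $(\psi(a_e))_{e\in E_j}$ for which $\psi$ vanishes on $U_j$. The vectors given by extensions of $\phi|_{U_j}$ form a coset of $R_j$. Let $y_j(\phi)$ be the element of this coset orthogonal to $R_j$. It depends linearly on $\phi$. The row space is then the orthogonal sum of $R_1,\dots,R_k$ and

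$$R'=\big\{\big((\phi(a_e))_{e\in E_0},\ y_1(\phi),\dots,y_k(\phi)\big):\ \phi\in W(\nu)^*\big\}.$$

Only the projection on $R'$ contributes to entries $P_{ef}$ between different groups.

*Nonnegative weights on the joints.* We claim that there are numbers $\theta_{jz}\ge0$ such that

$$\|y_j(\phi)\|_2^2=\sum_{z\in Z_j}\phi(\theta_{jz}z)^2\qquad\text{for all }\phi.\tag{3.6}$$

Let the $r$ rows of a matrix $G$ form an orthonormal basis of $R_j$. Append the row $(\psi(a_e))_{e\in E_j}$, where $\psi$ extends $\phi|_{U_j}$. The Gram determinant of these $r+1$ rows is $\|y_j(\phi)\|_2^2$. Apply the Cauchy–Binet formula and expand each minor along its last row. This gives

$$\|y_j(\phi)\|_2^2=\sum_{I\subseteq E_j,\ |I|=r+1}\psi(z_I)^2,\qquad z_I=\sum_{e\in I}\pm\det(G_{I\setminus\{e\}})\,a_e,$$

with the cofactor signs. A functional vanishing on $U_j$ produces a row in $R_j$, so it annihilates $z_I$. Hence $z_I\in U_j$ and $\psi(z_I)=\phi(z_I)$.

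Suppose that $z_I\ne0$. Then $G_I$ has rank $r$, so its null space is a line. If a combination of the $a_e$, $e\in I$, lies in $U_j$, its coefficient vector belongs to this null space. The span of these columns therefore meets $U_j$ exactly in the line through $z_I$. By Lemma 3.4, $z_I$ is parallel to a member of $Z_j$. Collecting parallel terms proves (3.6).

*Reduction to a basic family.* Let $\hat B$ have the columns $a_e$ for $e\in E_0$, and $\theta_{jz}z$ for all $j$ and $z\in Z_j$. By (T1) they form a basic family.

By (3.6), the map $(\phi(\theta_{jz}z))_{z\in Z_j}\mapsto y_j(\phi)$ is a well-defined isometry on a subspace of $\mathbb R^{Z_j}$. Extend it by zero on the orthogonal complement, and call its matrix $J_j$. Then $J=\operatorname{diag}(I,J_1,\dots,J_k)$ maps the row space of $\hat B$ isometrically onto $R'$. The projection on $R'$ is thus $JP(\hat B)J^T$, and the sum in the lemma is at most

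$$\hat u^T|P(\hat B)|\,\hat u,\qquad \hat u=|J|^Tu.$$

Every column of $J$ has norm at most one and is supported on one group. Each group $g$ therefore accounts for at most three entries of $\hat u^2$, each at most $\sigma_g$. Monotonicity of the entropy gives

$$\|\hat u\|_2^2\le3\|u\|_2^2,\qquad \operatorname{Ent}(\hat u^2)\le3\operatorname{Ent}(\sigma)+3\|u\|_2^2\ln3.$$

Now apply Lemma 3.3 and note that $33+12\ln3<47$. □

### 3.4. Summing over the Tree.

*Proof of Theorem 3.1(b).* By continuity assume $u>0$. The *mass* of a subtree is the sum of $u_e^2$ over its columns. Every subtree has a node whose removal leaves components of at most half its mass. Remove such a node from $\mathcal T$, and repeat in every component of positive mass.

For each subtree $\mathcal S$ met in this process, apply Lemma 3.6 at its removed node $\nu$, with the entries of $u$ outside $\mathcal S$ set to zero. The matrix $P$ is the same in every application. Distinct components of $\mathcal S-\nu$ lie in distinct components of $\mathcal T-\nu$. So every pair $e\ne f$ is counted at the last subtree containing both columns.

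By (2.3), the entropy terms add up to $\operatorname{Ent}(u^2)$. Column $e$ belongs to at most $1+\log_2(1/u_e^2)$ subtrees, so their masses add up to at most $1+\operatorname{Ent}(u^2)/\ln2$. The diagonal of $P$ contributes at most one. Therefore

$$u^T|P|u\le1+47\Big(1+\frac{\operatorname{Ent}(u^2)}{\ln2}\Big)+12\operatorname{Ent}(u^2),$$

which implies (3.1). Finally, Lemma 2.1(a) and (F4) allow us to assume $n\le m^2$ when bounding $\alpha(A)$. Then $\operatorname{Ent}(u^2)\le2\ln m$. □

## 4. Absorbing Perturbations.

Throughout this section we put

$$\alpha=\alpha(A),\qquad\Lambda=2\alpha+1.$$

For the matrices of Theorem 3.1, $\Lambda=O(\log m)$. If $t$ arbitrary rows and columns are appended, $\Lambda=O(\log m+\sqrt t)$. This includes block-angular programs with totally unimodular blocks and $t$ linking constraints and variables.

Consider first a point with $\gamma_l\mu\le x_js_j\le\gamma_u\mu$, as in [6]. By (2.6), the absolute row sums of $Q$ form the vector $V^{-1}|I-P|V\mathbf 1$. Their root mean square is at most $(\alpha+1)\sqrt{\gamma_u/\gamma_l}$. Thus most rows are small, although a few may be large. We control all rows by allowing some complementarity products to grow.

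### 4.1. Choosing the Point to Store.

**LEMMA 4.1.** *Let $\mathcal K=\{v\ge\mathbf 1:\ \|v\|_2\le2\sqrt n\}$ and $\mu>0$. Suppose that positive vectors $x(v),s(v)$ depend continuously on $v\in\mathcal K$ and satisfy $x_js_j=\mu v_j^2$. Then for some $v\in\mathcal K$ the matrix (2.6) satisfies $\|Q\|_\infty\le\Lambda$ and $\|I-Q\|_\infty\le\Lambda$.*

*Proof.* Let $P_v$ be the projection in (2.6). The map

$$v\mapsto\mathbf 1+\frac{1}{2\alpha}|P_v|\,v$$

is continuous, and by (2.2) it sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point. There $|P_v|v\le2\alpha v$, which says that $\|I-Q\|_\infty\le2\alpha$. □

Passing from localization to one good set of weights is the subject of [23] in the case of graphs. Here the primal and dual points may move with the weights, so one factorization serves both spaces.

**THEOREM 4.2.** *Suppose that both problems in (2.1) are strictly feasible, and let $\mu>0$. There is a strictly feasible point with*

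$$x_js_j\ge\mu\ \text{ for all }j,\qquad x^Ts\le4n\mu,$$

*at which the step (2.5) satisfies, for all $\xi_b$ and $\xi_c$,*

$$\|X^{-1}\Delta x\|_\infty\le\Lambda\rho_b,\qquad\|S^{-1}\Delta s\|_\infty\le\Lambda\rho_c.\tag{4.1}$$

*If $\rho_b,\rho_c\le1/(2\Lambda)$, the full step is strictly feasible for the perturbed problem. The new complementarity products are at least $\mu/4$, and their sum is at most $9n\mu$.*

*Proof.* Every positive vector of complementarity products belongs to a unique strictly feasible point, which depends continuously on that vector [13]. Apply Lemma 4.1 and (2.7). Under the last hypothesis, each variable is multiplied by a factor in $[1/2,3/2]$. □

In the notation of [20], the stored point lies in the wide neighborhood $N_{-\infty}(1/4)$ and the new point lies in $N_{-\infty}(1/36)$. A long-step method can continue from it directly.

### 4.2. Starting from a Given Point.

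If the stored point is prescribed, the same guarantee can be obtained by changing the rule for the step.

**THEOREM 4.3.** *For any $x,s>0$ there are matrices $R,R'$ with $AR=I$ and $R'A^T=I$ such that*

$$\Delta x=R\xi_b,\qquad\Delta y=R'\xi_c,\qquad\Delta s=\xi_c-A^T\Delta y$$

*satisfy (4.1) for all perturbations. If $A,x,s$ are rational, such matrices can be found in polynomial time.*

*Proof.* As in (2.7), it suffices that the matrices

$$T_P=X^{-1}RAX,\qquad T_D=I-S^{-1}A^TR'S\tag{4.2}$$

have ∞-norm at most $\Lambda$. Apply Lemma 4.1 with $x(v)=x$ and $s_j(v)=v_j^2/x_j$. The primal formula in (2.5) at the resulting pair defines an $R$ with $T_P=I-Q$. Apply the lemma again with $s(v)=s$ and $x_j(v)=v_j^2/s_j$. The dual formula defines an $R'$ with $T_D=Q$.

This proves existence. Minimizing either norm in (4.2) under the corresponding linear equation is a linear program of polynomial size. □

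### 4.3. Correctors.

The remaining factor $\Lambda$ can be removed by applying the same rule repeatedly. The idea is Sherman's [19].

**THEOREM 4.4.** *Suppose that a rule from Theorem 4.2 or 4.3 is available, that a number $\rho<1$ with $\rho_b,\rho_c\le\rho$ is given, and that $0<\varepsilon<1-\rho$. Let $N=\lceil8\Lambda^2\varepsilon^{-2}\ln2n\rceil$. After the initial step, $N$ products with each of $T_P$, $T_D$ and their transposes suffice to find a strictly feasible point for the perturbed problem. Every component of $x$ and $s$ changes by a relative amount of at most $\rho+\varepsilon$.*

*Proof.* Let $T$ be either matrix in (4.2). The scaled corrections that restore the corresponding equations form an affine space $\mathcal A$. The matrix $T$ is idempotent, and its null space is the direction space of $\mathcal A$. The initial scaled step is $g=Tz^*\in\mathcal A$ for some $z^*$ with $\|z^*\|_\infty\le\rho$.

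Run the exponential weights method with the $2n$ experts $\pm\chi_j$. In round $k$, let $p_k$ be their weighted mean and put

$$z_k=\rho\,\operatorname{sign}(T^Tp_k).$$

Expert $\pm\chi_j$ receives the payoff $\pm(g-Tz_k)_j$, which lies in $[-2\Lambda,2\Lambda]$. The mean payoff is $p_k^TT(z^*-z_k)\le0$.

For $2n$ experts and payoffs in an interval of length $4\Lambda$, the average regret is at most $4\Lambda\sqrt{\ln(2n)/(2N)}$ [3, Theorem 2.2]. The average $\bar z$ of the $z_k$ therefore satisfies $\|g-T\bar z\|_\infty\le\varepsilon$. The correction $g+(I-T)\bar z$ lies in $\mathcal A$ and has ∞-norm at most $\rho+\varepsilon<1$. □

At the point of Theorem 4.2, each product is one back-solve with the factors of $M$. For the matrices of Theorem 3.1, perturbations of any fixed relative size below one thus cost $O(\log^2m\log n)$ back-solves and no new factorization.

## 5. Limits of the Approach.

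Call $\|X^{-1}RAX\|_\infty$ the *loss* at $x$ of a linear rule with $AR=I$. It is the best constant in the primal inequality of (4.1). A standard girth argument shows that the logarithm is necessary.

**LEMMA 5.1.** *Let $A$ be the node-arc incidence matrix of a connected cubic graph of girth $g$, with one row deleted. At $x=\mathbf 1$, every linear rule has loss at least $g/3-1$.*

*Proof.* The matrix $I-RA$ has trace $n-m\ge n/3$. Each of its columns is a circulation $z$, and decomposition into cycles gives $\|z\|_1\ge g\|z\|_\infty$. The absolute values of its entries thus sum to at least $gn/3$. Some row has absolute sum at least $g/3$. □

Such graphs exist with $g=\Omega(\log m)$ [5]. The restriction to two nonzeros in Theorem 3.1(a) is also sharp.

**LEMMA 5.2.** *Let $N=2^k$ and $m=kN$, with $k\ge1$. There are a $0,\pm1$ matrix with $m$ rows and at most three nonzeros per column, and a point $x>0$, at which every linear rule has loss at least $\frac12\sqrt N\ge\frac12\sqrt{m/\log_2m}$.*

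*Proof.* Factor the Sylvester–Hadamard matrix as $H=B_k\cdots B_1$, where each factor has two entries $\pm1$ in every row and column. Let $A$ map $(z_0,\dots,z_k)$ to $(z_l-B_lz_{l-1})_{l=1}^k$. Give $x$ the value $1$ on block $0$, the value $\sqrt N$ on block $k$, and the value $N$ elsewhere.

For a perturbation $(0,\dots,0,\eta)$, a rule with loss $\ell$ returns $z_0=R_0\eta$ and $z_k=R_k\eta$, where

$$R_k-HR_0=I.\tag{5.1}$$

Let $\|w\|_\infty\le1$. The choice $\eta=\sqrt Nw$ has $\rho_b\le1$, since it can be absorbed in block $k$ alone. So does $\eta=Hw$, by taking $z_0=-w$, $z_l=B_lz_{l-1}$ for $0<l<k$, and $z_k=0$. Hence

$$\|R_0\|_\infty\le\ell/\sqrt N,\qquad\|R_kH\|_\infty\le\ell\sqrt N.$$

The entries of $H$ are $\pm1$ and $HH^T=NI$. It follows that $|\operatorname{tr}HR_0|$ and $|\operatorname{tr}R_k|$ are both at most $\ell\sqrt N$. Taking the trace in (5.1) gives $N\le2\ell\sqrt N$. □

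The same proof applies to $[-H\ \ I]$, which is an identity matrix with $t=N$ appended columns. So the term of order $\sqrt t$ is necessary.

Finally, Theorem 4.2 fails in general at the exact center, as an example from [10] shows. Join two nodes by one edge and by $k$ disjoint paths of length $k$, and take $x=s=\mathbf 1$. The row of $I-Q$ for the single edge has one entry $1/2$ and $k^2$ entries of magnitude $1/(2k)$. Its absolute sum is $(k+1)/2\ge\sqrt n/2$.

## 6. Multicommodity Flows in Regular Matroids.

The matrix $R$ of Theorem 4.3 is an oblivious routing for the capacities $x$. It gives an approximate max-flow min-cut theorem in the matroid setting of Seymour [18]. For graphs, such a theorem was proved in [11, 2].

**COROLLARY 6.1.** *Let $[A\ \ A']$ be totally unimodular, with $A$ of full row rank $m$. Give the columns of $A$ capacities $x>0$, and the columns $a'_k$ of $A'$ demands $d_k\ge0$. Assume the cut condition: $d^T|w'|\le x^T|w|$ for every $0,\pm1$ vector $(w,w')$ in the row space. Then there are flows $f^k$ with*

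$$Af^k=a'_k,\qquad\sum_kd_k|f^k|\le(97+320\ln m)\,x.$$

*The flows can be chosen independently of the demands.*

*Proof.* Take $f^k=Ra'_k$. Let $y^T$ be row $j$ of $R$. The bound on $T_P$ gives $x^T|A^Ty|\le\Lambda x_j$.

Every vector in the row space is a nonnegative combination of vectors of minimal support whose signs agree with its own. By total unimodularity, these can be taken to be $0,\pm1$ vectors. The cut condition therefore extends to the whole row space, and

$$\sum_kd_k|f^k_j|=d^T|A'^Ty|\le x^T|A^Ty|\le\Lambda x_j.$$

Theorem 3.1(b) bounds $\Lambda$. □

## 7. Conclusions.

For totally unimodular matrices and for matrices with at most two nonzeros per column, the Newton projection is localized under every scaling, with a constant of the optimal order $\log m$. For changes of $b$ and $c$, this replaces the factor $\sqrt n$ in the one-step analysis of [6] by $\log m$, provided that either the stored point or the linear rule is chosen suitably.

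Two questions remain open. One is whether the point of Theorem 4.2 can be found in polynomial time. The other is whether a polylogarithmic bound on $\alpha(A)$ holds for all integer matrices with bounded subdeterminants. Our proof does not reach that class, because it depends on Seymour's decomposition and on Lemma 3.4.

## REFERENCES

[1] M. Aprile and S. Fiorini, *Regular matroids have polynomial extension complexity*, Mathematics of Operations Research, 47 (2022), pp. 540–559.

[2] Y. Aumann and Y. Rabani, *An O(log k) approximate min-cut max-flow theorem and approximation algorithm*, SIAM Journal on Computing, 27 (1998), pp. 291–301.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[4] M. Dinitz and G. Kortsarz, *Matroid secretary for regular and decomposable matroids*, SIAM Journal on Computing, 43 (2014), pp. 1807–1830.

[5] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, 12 (1963), pp. 251–257.

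[6] J. Gondzio and A. Grothey, *Reoptimization with the primal-dual interior point method*, SIAM Journal on Optimization, 13 (2003), pp. 842–864.

[7] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. R. Sricharan, *Electrical flows for polylogarithmic competitive oblivious routing*, arXiv:2303.02491, 2023.

[8] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, *A tight bound on localization of electrical flows*, preprint, 2026.

[9] I. Heller, *On linear systems with integral valued solutions*, Pacific Journal of Mathematics, 7 (1957), pp. 1351–1364.

[10] J. Kelner and P. Maymounkov, *Electric routing and concurrent flow cutting*, arXiv:0909.2859, 2009.

[11] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995), pp. 215–245.

[12] A. W. Marshall and I. Olkin, *Scaling of matrices to achieve specified row and column sums*, Numerische Mathematik, 12 (1968), pp. 83–90.

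[13] N. Megiddo, *Pathways to the optimal set in linear programming*, in Progress in Mathematical Programming, Springer, 1989, pp. 131–158.

[14] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

[15] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, in Proceedings of STOC, 2008, pp. 255–264.

[16] A. Schild, S. Rao, and N. Srivastava, *Localization of electrical flows*, in Proceedings of SODA, 2018; arXiv:1708.01632.

[17] P. D. Seymour, *Decomposition of regular matroids*, Journal of Combinatorial Theory, Series B, 28 (1980), pp. 305–359.

[18] P. D. Seymour, *Matroids and multicommodity flows*, European Journal of Combinatorics, 2 (1981), pp. 257–290.

[19] J. Sherman, *Nearly maximum flows in nearly linear time*, in Proceedings of FOCS, 2013, pp. 263–269.

[20] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, 1997.

[21] E. A. Yıldırım and M. J. Todd, *Sensitivity analysis in linear programming and semidefinite programming using interior-point methods*, Mathematical Programming, 90 (2001), pp. 229–261.

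[22] E. A. Yıldırım and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM Journal on Optimization, 12 (2002), pp. 782–810.

[23] *Single electrical routing is an optimal oblivious routing*, arXiv:2612.36280, 2026.
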